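# Kernel Variance and the Existence of Optimal Stratified Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified sampling draws one uniform point from each cell of a partition of $[0,1]^d$. Kiderlen and Pausinger asked whether some partition into $N$ cells has the least mean discrepancy, and conjectured that one does among partitions with equal volumes. We treat partitions as transport plans and use the kernel variance from Kernel Neural Optimal Transport to exclude fake minimizers with overlapping cells. This proves the conjecture for all $d$ and $N$ and all continuous convex discrepancies, including the $L_p$ and star discrepancies. For free volumes the answer is negative: if $d\ge2$ and $N$ is large, no partition minimizes the mean $L_2$ discrepancy.

## 1 Introduction

Stratification is a basic way to improve Monte Carlo sampling. One splits the cube into $N$ cells and draws an independent uniform point from each. Cubic cells give **jittered sampling** (Pausinger & Steinerberger, 2016; Doerr, 2022). This choice does not minimize the mean $L_2$ discrepancy (Kiderlen & Pausinger, 2022), and several works search for better partitions (Pausinger et al., 2018; Clément et al., 2022; Xian & Xu, 2022).

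Here we ask whether a best partition **exists**. Kiderlen & Pausinger (2021, §2.3) state this as an open problem. They also conjecture that for cells of **equal volume** a minimizer exists for rather general discrepancies, without regularity assumptions on the cells. There are two obstacles: along a minimizing sequence, cells may interlace more and more finely, or their volumes may tend to zero.

**Contributions.** We relax partitions to transport plans and show that the relaxed problem may have *fake solutions* (§3.1). We remove them using the strict concavity of the *kernel variance*, the idea introduced into neural optimal transport by Korotin et al. (2023). This proves the conjecture for all convex discrepancies (§3.2). For *free volumes*, we identify the designs which attain the infimum and prove that optimal partitions need not exist (§3.3). In two small cases, we show that they do exist (§5).

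**Notations.** Let $\mathcal Y=[0,1]^d$ and $N\ge2$. We write $\lambda$ for the Lebesgue measure on $\mathcal Y$ and $\lambda_A$ for the uniform distribution on $A$. Inequalities between vectors are coordinatewise, and $|b|=b_1\cdots b_d$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H=L^2(\mathcal Y)$. The *box feature map* $u:\mathcal Y\to\mathcal H$ is $u(y)(b)=\mathbf 1[y\le b]$, and its kernel is $k(y,z)=\langle u(y),u(z)\rangle$. For a finite signed measure $\sigma$, we put $u(\sigma)(b)=\sigma([0,b])$.

## 2 Background on Stratified Sampling and Kernel Costs

**Discrepancies.** For points $y_1,\dots,y_N\in\mathcal Y$ and $1\le p<\infty$, define
$$D(b)=\sum_{i=1}^N\mathbf 1[y_i\le b]-N|b|,\qquad \Delta_p=\int_{\mathcal Y}|D(b)|^p\,db,\qquad \Delta_*=\sup_{b\in\mathcal Y}|D(b)|.\tag{1}$$
Up to powers of $N$, these are the $p$-th power of the $L_p$ discrepancy and the star discrepancy. For stratified samples, half-open boxes give the same values almost surely.

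We call a continuous symmetric function $\Delta:\mathcal Y^N\to\mathbb R$ a *convex discrepancy* if
$$\Delta(y,y,\mathbf w)+\Delta(z,z,\mathbf w)\ge2\Delta(y,z,\mathbf w)\qquad\text{for all }y,z\in\mathcal Y,\ \mathbf w\in\mathcal Y^{N-2}.\tag{2}$$
Every convex function of the empirical measure satisfies (2).

**Lemma 1** (Standard discrepancies are convex). *The functions $\Delta_p$, $\Delta_p^{1/p}$ and $\Delta_*$ are convex discrepancies.*

**Designs and partitions.** A *design* is a tuple $\mu=(\mu_1,\dots,\mu_N)$ of distributions on $\mathcal Y$. Its *mean discrepancy* is
$$\mathcal J(\mu)=\mathbb E\,\Delta(Y_1,\dots,Y_N),\qquad Y_i\sim\mu_i\text{ independent}.$$
For continuous $\Delta$, the functional $\mathcal J$ is continuous under weak convergence. A *partition* consists of measurable cells $\Omega_1,\dots,\Omega_N$ of volumes $v_i>0$ which are disjoint and cover $\mathcal Y$, up to null sets. We identify it with the design $\mu_i=\lambda_{\Omega_i}$.

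**Kernel variance.** The kernel variance of a distribution $\nu$ is
$$\operatorname{Var}(\nu)=\int k(y,y)\,d\nu(y)-\|u(\nu)\|^2=\frac12\iint\|u(y)-u(z)\|^2\,d\nu(y)\,d\nu(z).\tag{3}$$
Korotin et al. (2023, Lemma 5 and Theorem 2) use the fact that such a variance is *strictly concave* when the kernel is characteristic, i.e., when $\nu\mapsto u(\nu)$ is injective. They subtract it from a transport cost to eliminate fake saddle points. Our kernel is characteristic on absolutely continuous measures, since for them $u(\sigma)$ is a continuous distribution function.

For $\Delta=\Delta_2$, independence gives
$$\mathcal J(\mu)=\|B\|^2+\sum_i\operatorname{Var}(\mu_i),\qquad\text{where }q_i=u(\mu_i),\quad B=\sum_iq_i-Nu(\lambda).\tag{4}$$
For equal volumes, $B=0$ and (4) is the formula of Kiderlen & Pausinger (2021, Proposition 2).

## 3 Solving the Existence Problem

In §3.1 and §3.2, the volumes $v_1,\dots,v_N>0$ are prescribed and sum to one. In §3.3, they are free. Throughout, $\Delta$ is continuous and symmetric. All *proofs* are in Appendix A.

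### 3.1 Fake Solutions of the Relaxed Problem

We replace partitions by the set
$$\Pi(v)=\Big\{\mu:\ \sum_iv_i\mu_i=\lambda\Big\}.$$
Its elements are the transport plans from $\sum_iv_i\delta_i$ to $\lambda$, written through their conditional distributions. The set is convex and weakly compact, so $\mathcal J$ attains its minimum on it.

The densities $f_i=v_i\,d\mu_i/d\lambda$ sum to one. A plan is a partition exactly when $f_if_j=0$ almost everywhere for all $i\ne j$. We call a minimizer which is not a partition a *fake solution*.

**Toy 1D example.** Let $d=1$, $N=2$ and $v_1=v_2=\frac12$. Then $\mu_1=\lambda+\sigma$ and $\mu_2=\lambda-\sigma$, where $\sigma$ has zero mass and density in $[-1,1]$.

*Convex case.* Let $g(y)=(y-\frac34)_+$ and $\Delta=(g(y_1)+g(y_2)-2\int g\,d\lambda)^2$. Then $\mathcal J=\text{const}-2(\int g\,d\sigma)^2$. Every plan which gives all of $[\frac34,1]$ to one cell is optimal. Fake solutions therefore occur alongside optimal partitions.

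*Non-convex case.* Let $\Delta$ be the distance between $y_1$ and $y_2$. Then $\mathcal J=\frac13+2\|u(\sigma)\|^2$, and the only minimizer, $\sigma=0$, is fake. Partitions into finely alternating intervals approach its value, so no optimal partition exists. Thus the conjecture needs a hypothesis on $\Delta$ beyond continuity.

To study fake solutions, we move mass between two cells. Let $\phi_i(y)$ be the mean of $\Delta$ with $Y_i$ replaced by $y$. Let $F_{ij}(y,z)$ be its mean with $(Y_i,Y_j)$ replaced by $(y,z)$. These functions are continuous, and $F_{ij}$ is symmetric.

**Lemma 2** (Exchange between two cells). *Let $\mu\in\Pi(v)$, $i\ne j$, and let $\sigma$ have zero total mass. Define $\mu^t$ by replacing $\mu_i$ with $\mu_i+t\sigma/v_i$ and $\mu_j$ with $\mu_j-t\sigma/v_j$. If these measures are non-negative, then $\mu^t\in\Pi(v)$ and*
$$\mathcal J(\mu^t)=\mathcal J(\mu)+t\int\Big(\frac{\phi_i}{v_i}-\frac{\phi_j}{v_j}\Big)d\sigma-\frac{t^2}{v_iv_j}\iint F_{ij}\,d\sigma\,d\sigma.\tag{5}$$

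### 3.2 Kernel Variance Removes Fake Solutions

Following Korotin et al. (2023), define the *conditional kernel variance* of a plan by
$$\operatorname{CVar}(\mu)=\sum_iv_i\operatorname{Var}(\mu_i).$$
They reward this quantity, and its strict concavity makes the optimal plan unique. We penalize it, and the same property separates the cells.

Condition (2) does not control the sign of the last term in (5) for every $\sigma$. However, we show that *at a minimizer* it makes $\mathcal J$ constant under small exchanges inside an overlap. The kernel variance then breaks the tie.

**Theorem 1** (Kernel variance selects a partition). *Let $\Delta$ be a convex discrepancy. Among the minimizers of $\mathcal J$ on $\Pi(v)$, there is one with the least $\operatorname{CVar}$. Every such minimizer is a partition.*

**Corollary 1** (Existence of optimal partitions). *For all $d$ and $N$, all prescribed volumes and every convex discrepancy, some partition minimizes $\mathcal J$ among all measurable partitions with these volumes. In particular, optimal equivolume partitions exist for every mean $L_p$ discrepancy and for the mean star discrepancy.*

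The same proof works for an atomless distribution on any compact metric space, with any continuous characteristic kernel in place of $k$.

For $\Delta_p$ with $p>1$, no tie-breaking is needed. Up to terms which depend on one variable, $F_{ij}$ is itself a weighted box kernel. This also yields regularity of the cells.

**Theorem 2** (Absence of fake solutions and regularity). *Let $\Delta=\Delta_p$ with $1<p<\infty$. Every minimizer of $\mathcal J$ on $\Pi(v)$ is a partition. If the volumes are equal, each of its cells coincides, up to a null set, with a relatively open subset of $\mathcal Y$ whose boundary has measure zero.*

### 3.3 Partitions with Free Volumes

When the volumes are free, a cell may shrink to a point. A *hybrid design* consists of a partition of $\mathcal Y$ into $m$ cells, $1\le m\le N$, together with $N-m$ Dirac distributions.

**Proposition 1** (Hybrid designs attain the infimum). *For a convex discrepancy, $\mathcal J$ attains its minimum over hybrid designs. This minimum equals the infimum of $\mathcal J$ over all partitions into $N$ cells.*

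It remains to decide whether the Dirac distributions can be avoided. We use the following necessary condition.

**Lemma 3** (Balance of an optimal partition). *Suppose a partition minimizes $\mathcal J$ among all partitions into $N$ cells, with value $J$. Put $\psi_i=(\phi_i-J)/v_i$ and $\psi=\min_i\psi_i$. Then $\psi=\psi_i$ almost everywhere on $\Omega_i$. Consequently,*
$$\int\psi\,d\lambda=0\qquad\text{and}\qquad\int\phi_j\,d\mu_i\ge J\quad\text{for all }i,j.\tag{6}$$

**Theorem 3** (Non-existence of optimal partitions). *No partition minimizes $\mathcal J$ among all partitions of $[0,1]^d$ into $N$ cells in either of the following cases:*

*(a) $\Delta=\Delta_2$, $d\ge2$, and $N$ is sufficiently large in terms of $d$;*

*(b) $\Delta=\Delta_p$ with $1<p<\infty$, $N\ge2$, and $d$ is sufficiently large in terms of $N$ and $p$.*

The kernel variance also drives the proof of (a). By (4), an optimal partition has small total variance. It therefore has a large cell, and it has a highly concentrated cell near every point. Condition (6) then implies that moving any one sample point gains almost nothing. We reach a contradiction by shifting a point along the first axis. The average gain from this shift is governed by the kernel variance of the cells in the other $d-1$ coordinates.

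## 4 Related Work

**Optimal stratification.** The closest work is Kiderlen & Pausinger (2021). Their Theorem 2 gives minimizers within two compact classes of equivolume partitions: those with convex cells, and those whose cells have reach at least a fixed $r>0$. Without such restrictions, they solve the equivolume case $d=1$, $N=2$, $p=2$. Pausinger et al. (2018) derive an integral equation for the best division of the square by a decreasing curve and solve it approximately. Kiderlen & Pausinger (2022) and Xian & Xu (2022) improve on jittered sampling by explicit constructions. Clément et al. (2022) numerically optimize a family of partitions with free volumes.

**Kernels and transport.** The kernel view of the $L_2$ discrepancy is classical (Hickernell, 1998). For equal volumes, (4) is a weak transport cost in the sense of Gozlan et al. (2017). The conditional kernel variance, its use against spurious optimizers and the term *fake solution* are taken from Korotin et al. (2023).

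**Relaxation and exchange.** Removing randomization under finitely many linear constraints goes back to Dvoretzky et al. (1951). Relaxing partitions to densities and using concavity is standard for quadratic interaction energies (Esedoğlu & Otto, 2015). Lemma 2 is a version for measures of the two-coordinate perturbation of Hoeffding (1956). Theorem 1 assumes only the two-point inequality (2), which is why it covers the star discrepancy.

## 5 Evaluation

We compute two cases exactly. They show that some restrictions on $d$ and $N$ in Theorem 3 are necessary.

**Proposition 2** (Existence with free volumes in small cases). *Let $\Delta=\Delta_2$. For $d=1$ and every $N$, intervals of equal length are optimal among all partitions. For $d=N=2$, an optimal partition exists.*

For $d=N=2$, Table 1 shows that one partition already beats every hybrid design with a Dirac component. The minimizer in Proposition 1 must therefore be a partition.

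| Design | $\mathcal J$ |
|---|---|
| Two independent uniform points | $5/18\approx0.2778$ |
| One uniform point and the best fixed point | $3-5\sqrt5/4\approx0.2049$ |
| Two triangles separated by the antidiagonal | $1/5$ |

*Table 1: Exact values for $\Delta_2$ and $d=N=2$.*

## 6 Discussion

**Potential impact.** With prescribed volumes, one can optimize over the convex set $\Pi(v)$ without changing the optimal value. With free volumes, a numerical search should allow fixed points, since otherwise it may have no minimizer to converge to.

**Limitations (theory).** For free volumes, we do not classify all pairs $(d,N)$. Non-existence in each fixed dimension $d\ge2$ is proved only for $p=2$. For the star discrepancy with free volumes, we prove only Proposition 1. Theorem 2 does not give smooth boundaries or positive reach.

**Limitations (practice).** The existence proofs use compactness and do not provide an efficient algorithm.

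## A Proofs

**Proof of Lemma 1.** Symmetry is clear. The function $D$ of $(y,z,\mathbf w)$ is the average of those of $(y,y,\mathbf w)$ and $(z,z,\mathbf w)$. All three discrepancies are convex in $D$, so (2) holds. The map $u$ is continuous into $L^p$, so $\Delta_p$ is continuous.

For $\Delta_*$, move each coordinate of each point by at most $\varepsilon$, and let $\tilde D$ be the new function (1). With $b^+_m=\min(b_m+\varepsilon,1)$, we have $\tilde D(b)\le D(b^+)+Nd\varepsilon$. If all $b_m\ge\varepsilon$, then $\tilde D(b)\ge D(b-\varepsilon\mathbf 1)-Nd\varepsilon$. Otherwise $\tilde D(b)\ge-N\varepsilon$. By symmetry between the two configurations, $\Delta_*$ changes by at most $Nd\varepsilon$. ∎

**Proof of Lemma 2.** The exchange preserves the total masses and the sum $\sum_lv_l\mu_l$. Expanding $\mathcal J(\mu^t)=\iint F_{ij}\,d\mu_i^t\,d\mu_j^t$ gives (5). ∎

**Proof of Theorem 1.** The minimizers of $\mathcal J$ form a non-empty compact set, and $\operatorname{CVar}$ is weakly continuous. Hence some minimizer has the least $\operatorname{CVar}$. Let $\mu$ be any such minimizer, and suppose it is not a partition.

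For some $i\ne j$ and $\delta>0$, the set $A=\{f_i>\delta,\ f_j>\delta\}$ has positive measure. Let $\Sigma$ be the space of signed measures of zero mass with a bounded density vanishing outside $A$. For $\sigma\in\Sigma$, we have $\mu^t\in\Pi(v)$ for all small $t$ of either sign. By minimality, the linear term in (5) vanishes and
$$\iint F_{ij}\,d\sigma\,d\sigma\le0\qquad\text{for all }\sigma\in\Sigma.\tag{7}$$

Let $S$ be the support of $\lambda_A$, and take $y,z\in S$. Let $\sigma_r$ be the difference of the uniform distributions on the parts of $A$ within distance $r$ of $y$ and of $z$. Applying (7) to $\sigma_r$ and letting $r\to0$, we get
$$F_{ij}(y,y)+F_{ij}(z,z)-2F_{ij}(y,z)\le0.$$
Condition (2) gives the reverse inequality. Therefore
$$F_{ij}(y,z)=\tfrac12F_{ij}(y,y)+\tfrac12F_{ij}(z,z)\qquad\text{on }S\times S.$$
Every $\sigma\in\Sigma$ is concentrated on $S$ and has zero mass, so the integral in (7) is zero. By (5), $\mu^t$ is a minimizer for all small $t$.

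Since $\lambda$ is atomless, there is a non-zero $\sigma\in\Sigma$. By (3), $\operatorname{CVar}(\mu^t)$ is a quadratic polynomial in $t$ with leading coefficient
$$-\big(v_i^{-1}+v_j^{-1}\big)\|u(\sigma)\|^2<0.$$
It cannot have a local minimum at $t=0$. This contradicts the choice of $\mu$. ∎

Corollary 1 follows from Theorem 1 and Lemma 1, since $\Pi(v)$ contains all partitions with volumes $v$.

**Lemma 4** (Level sets of box integrals). *Let $g$ be a bounded Borel function on $\mathcal Y$. Let $G(y)$ be either $\int_{b\ge y}g(b)\,db$ or $\int_{b\le y}g(b)\,db$. If $G$ equals a constant almost everywhere on a measurable set $L$, then $g=0$ almost everywhere on $L$.*

**Proof.** By reflection, it suffices to treat the first form. Put
$$G_m(y)=\int_{y_{m+1}}^1\!\cdots\int_{y_d}^1g(y_1,\dots,y_m,b_{m+1},\dots,b_d)\,db_d\cdots db_{m+1},$$
so that $G_0=G$ and $G_d=g$. As a function of $y_m$, $G_{m-1}$ is Lipschitz with derivative $-G_m$ almost everywhere. The derivative of a Lipschitz function of one variable vanishes almost everywhere on each level set. By Fubini's theorem, if $G_{m-1}$ is constant almost everywhere on $L$, then $G_m=0$ almost everywhere on $L$. Apply this for $m=1,\dots,d$. ∎

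**Proof of Theorem 2.** Let $\mu$ be a minimizer.

**Part 1** (no fake solutions). Fix $i\ne j$ and put $R(b)=\sum_{l\ne i,j}\mathbf 1[Y_l\le b]-N|b|$. Since $p>1$, the bounded function
$$\omega(b)=\mathbb E\big[|R(b)+2|^p-2|R(b)+1|^p+|R(b)|^p\big]$$
is strictly positive. For $x,x'\in\{0,1\}$,
$$\mathbb E|R+x+x'|^p=\mathbb E|R|^p+(x+x')\,\mathbb E\big[|R+1|^p-|R|^p\big]+\omega\,xx'.$$
Integrating over $b$, we find a function $\alpha$ such that
$$F_{ij}(y,z)=\alpha(y)+\alpha(z)+\langle\omega\,u(y),u(z)\rangle.\tag{8}$$
Hence $\iint F_{ij}\,d\sigma\,d\sigma=\int\omega\,u(\sigma)^2\,d\lambda>0$ for every non-zero absolutely continuous $\sigma$ of zero mass. Inequality (7) holds at any minimizer whose cells $i,j$ overlap. So there is no overlap, and $\mu$ is a partition.

**Part 2** (regularity). Let $v_i=1/N$. For $\nu\in\Pi(v)$, differentiating $\mathcal J((1-t)\mu+t\nu)$ at $t=0$ gives $\sum_i\int\phi_i\,d(\nu_i-\mu_i)\ge0$. Thus $\mu$ is an optimal plan for the ordinary transport cost $(i,y)\mapsto\phi_i(y)$.

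For a continuous cost on compact spaces, the Kantorovich dual is attained and has no gap (Santambrogio, 2015, Proposition 1.11 and Theorem 1.39). Consequently, there are constants $c_i$ such that
$$\phi_i-c_i=\min_l(\phi_l-c_l)\quad\text{almost everywhere on }\Omega_i.\tag{9}$$

Fix $i\ne j$ and let $L=\{\phi_i-c_i=\phi_j-c_j\}$. By (8),
$$\phi_i(y)-\phi_j(y)=\text{const}+\int_{b\ge y}\omega(b)\,(q_j-q_i)(b)\,db.$$
Lemma 4 gives $q_j-q_i=0$ almost everywhere on $L$. A second application gives $\mathbf 1_{\Omega_j}=\mathbf 1_{\Omega_i}$ almost everywhere on $L$. The cells are disjoint, so $L\cap\Omega_i$ is null.

The sets $O_i=\{\phi_i-c_i<\phi_j-c_j\text{ for all }j\ne i\}$ are disjoint and relatively open. By (9) and the last paragraph, $\Omega_i\subset O_i$ up to a null set. Since the cells cover $\mathcal Y$, we get $\Omega_i=O_i$ up to a null set. The complement of $\bigcup_iO_i$ is therefore null, and it contains the relative boundary of every $O_i$. ∎

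**Proof of Proposition 1.** Let $I$ be the infimum over partitions. Given a hybrid design, choose small disjoint cubes near its fixed points. Remove them from the cells and make them new cells. As the cubes shrink to the fixed points, these partitions converge weakly to the hybrid design. Thus every hybrid design has $\mathcal J\ge I$.

Now take a minimizing sequence of partitions. Along a subsequence, the designs converge weakly to some $\mu$ and the volumes converge to numbers $v_i\ge0$. Then $\mathcal J(\mu)=I$ and $\sum_iv_i\mu_i=\lambda$.

For each $i$ with $v_i=0$ in turn, replace $\mu_i$ by a Dirac distribution at a minimizer of the current $\phi_i$. This does not increase $\mathcal J=\int\phi_i\,d\mu_i$. With these points fixed, $\Delta$ is a convex discrepancy in the remaining $m$ variables. If $m=1$, the remaining distribution is $\lambda$. If $m\ge2$, Theorem 1 replaces the remaining distributions by a partition without increasing $\mathcal J$. We obtain a hybrid design with $\mathcal J\le I$. ∎

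**Proof of Lemma 3.** Suppose $\psi_j\le\psi_i-\delta$ on a subset of $\Omega_i$ of positive measure, where $\delta>0$. Move a part $A$ of this subset, of small volume $\varepsilon$, to $\Omega_j$. The two new distributions are
$$\mu_i-\frac{\varepsilon}{v_i-\varepsilon}(\lambda_A-\mu_i)\qquad\text{and}\qquad\mu_j+\frac{\varepsilon}{v_j+\varepsilon}(\lambda_A-\mu_j).$$
Since $\int\phi_l\,d\mu_l=J$ for all $l$, the value changes by $\varepsilon\int(\psi_j-\psi_i)\,d\lambda_A+O(\varepsilon^2)$. This is negative for small $\varepsilon$, a contradiction.

Hence $\psi=\psi_i$ almost everywhere on $\Omega_i$, and $\int\psi\,d\mu_i=0$. Summing with weights $v_i$ gives the first claim in (6). The inequality $\psi_j\ge\psi$ gives the second. ∎

**Proof of Theorem 3(a).** Fix $d\ge2$ and suppose that optimal partitions exist for infinitely many $N$. All asymptotic notation refers to this sequence. Let $J$ be the optimal value, $V_i=\operatorname{Var}(\mu_i)$ and $v_*=\max_iv_i$.

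For every $n$, there are $n$ points whose discrepancy $\Delta_*$ is at most $C_d\log^d(n+1)$ (Halton, 1960). Take $n=N-1$ and add one uniform point, which changes $D$ by at most one. Proposition 1 and (4) give
$$\|B\|^2+\sum_iV_i=J\le N^{o(1)}.\tag{10}$$

Put $\rho(y,z)=\|u(y)-u(z)\|^2$. This is also the $L^1$ distance between the indicators $u(y)$ and $u(z)$. It satisfies the triangle inequality and $\rho(y,z)\le\min(1,\|y-z\|_1)$. Applying (4) with $\mu_i$ replaced by $\delta_y$, we get
$$\phi_i(y)=\text{const}_i+\langle u(y),a_i\rangle,\qquad a_i=1+2B-2q_i.\tag{11}$$
Since $\|a_i\|\le M:=1+2\sqrt J$, it follows that
$$|\phi_i(y)-\phi_i(z)|\le M\sqrt{\rho(y,z)}\le M.\tag{12}$$
In particular, $\psi\le M/v_*$. As $\int\psi\,d\lambda=0$, we obtain
$$\int|\psi|\,d\lambda\le2M/v_*.\tag{13}$$

Write $y=(s,\bar y)$ with $\bar y\in[0,1]^{d-1}$. Let $\bar k$ be the box kernel in dimension $d-1$, and let $\bar V_i$ be the kernel variance of $\bar Y_i$. Define
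$$\Gamma=\sum_iv_i\bar V_i.$$
We prove incompatible lower and upper bounds on $\Gamma$.

**Part 1** (lower bound). Let $0<\theta<1$. Suppose a distribution $\nu$ on $[0,1]^n$ has density at most $1/v$ and gives mass at least $\frac12$ to $[0,1-\theta]^n$. We claim that its $n$-dimensional kernel variance satisfies
$$\operatorname{Var}(\nu)\ge\theta^{n-1}v^{1/n}/128.\tag{14}$$
Take $y,z\in[0,1-\theta]^n$ with $y_m<z_m$. Every box $[0,b]$ with $y_m\le b_m<z_m$ and $b_l\ge1-\theta$ for $l\ne m$ separates them. Hence $\rho(y,z)\ge\theta^{n-1}\|y-z\|_\infty$.

A sup-norm ball of radius $r=\frac12(v/4)^{1/n}\ge v^{1/n}/8$ has $\nu$-mass at most $\frac14$. So, with probability at least $\frac12\cdot\frac14$, two independent samples lie in $[0,1-\theta]^n$ at distance at least $r$. Formula (3) gives (14).

Now fix $0<t<1$ and put $\theta=t^{1/(2d)}$. The cells with $\mu_i([0,1-\theta]^d)<\frac12$ have total volume at most $2d\theta$. For each other cell, (14) and $d\ge2$ give
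$$\min(v_i,t)\le t^{1-1/d}v_i^{1/d}\le128\,t^{1/2}\theta^{1-d}V_i=128\,\theta V_i.$$
Therefore
$$\sum_i\min(v_i,t)\le(2d+128J)\,t^{1/(2d)}.\tag{15}$$
Taking $t=v_*$ yields $v_*\ge(2d+128J)^{-2d}\ge N^{-o(1)}$.

For a largest cell, the distribution of $\bar Y_i$ has density at most $1/v_*$. We may apply (14) to it with $n=d-1$, $v=v_*$ and $\theta=v_*/(2d)$. This gives
$$\Gamma\ge N^{-o(1)}.\tag{16}$$

**Part 2** (moving one point gains little). We claim that
$$\phi_j(y)\ge J-\varepsilon\quad\text{for all }j\text{ and }y,\qquad\text{where }\varepsilon=N^{-1/(4d)+o(1)}.\tag{17}$$
Choose a cube $Q\subset\mathcal Y$ of side $\ell=N^{-1/(2d)}$ containing $y$. Let $\zeta$ be the product of the symmetric tent functions of height one over its $d$ coordinate intervals. Then $\zeta(z)=\langle u(z),g\rangle$ for $g=(-1)^d\partial_1\cdots\partial_d\zeta$. We have $\int\zeta\,d\lambda=(\ell/2)^d$ and $\|g\|=2^d\ell^{-d/2}$. By (10), for large $N$,
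$$m_\zeta:=\sum_i\int\zeta\,d\mu_i=N(\ell/2)^d+\langle B,g\rangle\ge2^{-d}N^{1/2}-2^dN^{1/4}\sqrt J\ge2^{-d-1}N^{1/2}.$$

Put $r_i(z)=\mathbb E\rho(z,Y_i)$. Since $0\le\zeta\le1$, we have $\sum_i\int\zeta r_i\,d\mu_i\le2\sum_iV_i\le2J$. So $r_i(z)\le2J/m_\zeta$ for some $i$ and some $z\in Q$. The triangle inequality gives
$$r_i(y)\le d\ell+2J/m_\zeta=O(\ell).$$
By (12), Jensen's inequality and (6),
$$\phi_j(y)\ge\int\phi_j\,d\mu_i-M\sqrt{r_i(y)}\ge J-O(M\sqrt\ell).$$
This proves (17).

**Part 3** (an identity for the bias). Put $h(y)=2\langle u(y),B\rangle$, and define
$$H(s)=\int h(s,\bar y)\,d\bar y=2\int_s^1\!\!\int B(r,\bar b)\,|\bar b|\,d\bar b\,dr,\qquad\Psi(s)=\int\psi(s,\bar y)\,d\bar y,$$
$$K(s)=\int\Big(B^2+\sum_iq_i(1-q_i)\Big)(s,\bar b)\,d\bar b.$$
Then $K\ge0$ and $\int_0^1K=J$. Each $\mu_i$ has bounded density, so all the functions here are Lipschitz. Using $\partial_sB=\sum_i\partial_sq_i-N|\bar b|$, we get, for almost every $s$,
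$$K'(s)=\sum_i\int a_i(s,\bar b)\,\partial_sq_i(s,\bar b)\,d\bar b+NH'(s).\tag{18}$$
Moreover, almost everywhere,
$$\partial_sq_i(s,\bar b)=\frac1{v_i}\int_{\bar y\le\bar b}\mathbf 1_{\Omega_i}(s,\bar y)\,d\bar y,\qquad\partial_s\psi_i(s,\bar y)=-\frac1{v_i}\int_{\bar b\ge\bar y}a_i(s,\bar b)\,d\bar b.$$
By Fubini's theorem, the $i$-th integral in (18) equals $-\int(\mathbf 1_{\Omega_i}\partial_s\psi_i)(s,\bar y)\,d\bar y$.

By Lemma 3, the Lipschitz functions $\psi$ and $\psi_i$ agree almost everywhere on $\Omega_i$. Their derivatives therefore agree almost everywhere on $\Omega_i$ as well. Summing over $i$ gives $K'=-\Psi'+NH'$, so $NH-K-\Psi$ is constant. For $0<t\le\frac12$, (13) now yields
$$N\,\Big|\int_0^tH-\int_{1-t}^1H\Big|\le\int_0^1(K+|\Psi|)\le J+2M/v_*\le N^{o(1)}.$$
The Cauchy–Schwarz inequality gives $|H(s)|\le2\sqrt{J(1-s)}$. Hence
$$\Big|\int_0^tH\Big|\le2\sqrt J\,t^{3/2}+N^{-1+o(1)}.\tag{19}$$

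**Part 4** (upper bound). Let $T(s,\bar y)=(\min(s+t,1),\bar y)$. By (11), $\phi_i=\text{const}_i+h+g_i$, where $g_i(y)=\langle u(y),1-2q_i\rangle$. Since $H(1)=0$, we have $\int(h\circ T-h)\,d\lambda=-\int_0^tH$. Thus (17) implies
$$-\varepsilon\le\sum_iv_i\int(\phi_i\circ T-\phi_i)\,d\mu_i=-\int_0^tH+\sum_iv_i\int(g_i\circ T-g_i)\,d\mu_i.\tag{20}$$

Fix $i$, and let $(S,\bar Y)$ and $(S',\bar Z)$ be independent samples from $\mu_i$. The derivative $\partial_sg_i(s,\bar y)$ equals
$$\beta_i(s,\bar y):=2\,\mathbb E\big[\mathbf 1[S'\le s]\,\bar k(\bar y,\bar Z)\big]-\bar k(\bar y,\bar y).$$
This expression is defined for all real $s$, is non-decreasing in $s$, and is at least $-1$. Therefore
$$g_i(T(s,\bar y))-g_i(s,\bar y)\le t\,\beta_i(s+t,\bar y)+t\,\mathbf 1[s>1-t].$$
The two samples are exchangeable and $S\ne S'$ almost surely. Hence $2\,\mathbb E[\mathbf 1[S'\le S]\,\bar k(\bar Y,\bar Z)]=\mathbb E\,\bar k(\bar Y,\bar Z)$. Using (3) and $0\le\bar k\le1$, we obtain
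$$\mathbb E\,\beta_i(S+t,\bar Y)\le-\bar V_i+2\,\mathbb P(S<S'\le S+t)\le-\bar V_i+2\min(1,t/v_i).$$
Also, $\sum_iv_i\,\mu_i(\{s>1-t\})=t$. Substituting into (20) and dividing by $t$ gives
$$\Gamma\le\frac\varepsilon t+\frac1t\Big|\int_0^tH\Big|+2\sum_i\min(v_i,t)+t.$$
Take $t=N^{-1/(8d)}$. By (15), (17) and (19), we get $\Gamma\le N^{-1/(16d^2)+o(1)}$. This contradicts (16). ∎

**Proof of Theorem 3(b).** Suppose an optimal partition exists, with value $J$. Let $\Lambda=pN^{p-1}$, a Lipschitz constant of $|\cdot|^p$ on $[-N,N]$. Put $n_j(b)=\sum_{l\ne j}\mathbf 1[Y_l\le b]$ and $R_j(b)=n_j(b)-N|b|$. Then
$$\phi_j(y)=\text{const}_j+\langle u(y),a_j\rangle,\qquad a_j=\mathbb E\big[|R_j+1|^p-|R_j|^p\big].$$
Since $(n+1)^p-n^p\ge1$ for $n\ge0$, we have $1-2\Lambda N|b|\le a_j(b)\le\Lambda$.

Let $W_i=\int q_i\,d\lambda$. By (6), for all $i,j$,
$$\Lambda W_i\ge\langle q_i,a_j\rangle\ge\langle q_j,a_j\rangle\ge W_j-2\Lambda N\langle q_j,u(\lambda)\rangle.$$
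Average over $j$ with weights $v_j$. Since $\sum_jv_jq_j=u(\lambda)$, we have $\sum_jv_jW_j=2^{-d}$, and we obtain $W_i\ge2^{-d}/\Lambda-2N3^{-d}$ for every $i$. The largest $W_i$ is at least $2^{-d}$. As $N\ge2$,
$$\sum_iW_i\ge2^{-d}\big(1+\Lambda^{-1}-2N(2/3)^d\big).$$

The $L^p$ norm of $u(\lambda)$ is $(p+1)^{-d/p}$, and $n^p\ge n$ for integers $n\ge0$. Minkowski's inequality gives
$$J^{1/p}\ge\Big(\sum_iW_i\Big)^{1/p}-N(p+1)^{-d/p}.$$
On the other hand, consider the hybrid design with one uniform point and $N-1$ points at $(1,\dots,1)$. By Proposition 1 and Minkowski's inequality,
$$J^{1/p}\le2^{-d/p}+N(p+1)^{-d/p}.$$
Combining the last three bounds, we get
$$1+\Lambda^{-1}-2N(2/3)^d\le\Big(1+2N\big(\tfrac2{p+1}\big)^{d/p}\Big)^p.$$
Since $p>1$, this fails for all large $d$. ∎

**Proof of Proposition 2.** For $d=1$, every cell satisfies
$$\operatorname{Var}(\mu_i)=\int_0^1q_i(1-q_i)\,d\lambda\ge\int_{\Omega_i}q_i(1-q_i)\,d\lambda=v_i\int_0^1q(1-q)\,dq=\frac{v_i}6,$$
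with equality for an interval. By (4), $\mathcal J\ge\frac16$. Intervals of equal length have $B=0$ and attain this bound.

Let $d=N=2$. For the two triangles, $B=0$, and the upper triangle has $q_2(b)=(b_1+b_2-1)_+^2$. Direct integration gives
$$\|u(\lambda)\|^2=\tfrac19,\qquad\langle u(\lambda),q_2\rangle=\tfrac{19}{360},\qquad\|q_2\|^2=\tfrac1{30}.$$
So $\|u(\lambda)-q_2\|^2=\frac7{180}$, and (3) and (4) yield $\mathcal J=\frac12-\frac29-\frac7{90}=\frac15$.

A hybrid design with a Dirac component has the form $(\lambda,\delta_y)$. By (4), its value is
$$\mathcal J=\tfrac14-(1-y_1)(1-y_2)\Big(\tfrac12(1+y_1)(1+y_2)-1\Big).$$
Put $x=(y_1+y_2)/2$. If the subtracted term is positive, the AM–GM inequality bounds it by $(1-x)^2\big(\frac12(1+x)^2-1\big)$, with equality for $y_1=y_2$. The derivative of this function is $2(1-x)(1-x-x^2)$. Its maximum on $[0,1]$ is therefore attained at $x=(\sqrt5-1)/2$ and equals $(5\sqrt5-11)/4$.

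Every such hybrid design thus has $\mathcal J\ge3-5\sqrt5/4>\frac15$. Hence the minimizer in Proposition 1 is a partition into two cells. ∎
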